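\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}

\title[Optimal Switching with a Warm-Up Delay]{Optimal Switching with a Warm-Up Delay: A Critical-Probability Rule and the Supercooled Stefan Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve the problem of switching a device on and off in response to an exogenous, uniformly elliptic diffusion, when service requires an uninterrupted warm-up and switching is free. An optimal feedback control exists and switches finitely often on bounded time intervals. Without discounting, every warm-up that it begins after the initial time is completed, and needed at the moment of completion, with conditional probability exactly $C_1/C_2$, the ratio of the running cost to the shortage penalty. For time-homogeneous discounted problems with constant volatility, the policy is given by the unique solution of a supercooled Stefan problem with a terminal condition. If moreover the drift is affine, then for almost every running cost the abort region of such a warm-up at small age $z$ lies at a distance of order $\sqrt{z\log\log(1/z)}$ from its starting point. Where the start region has positive upper density, this distance is asymptotic to $\sqrt{2z\log\log(1/z)}$ in units of the volatility.
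\end{abstract}

\maketitle

\section{Introduction}

A chiller, a boiler or a server consumes energy from the moment it is switched on, but becomes useful only after a warm-up. Its operator must spend energy before knowing whether service will be needed, and may abandon a warm-up that has begun to look pointless. Bayer, Tempone and Wilkosz \cite{BTW} recently proposed a model of this situation for air-conditioning plants. An exogenous diffusion $X$ describes the environment, and service is required when $X$ lies in a set $F$. The plant is
\begin{itemize}
\item off, with no running cost,
\item warming up, at cost $C_1$ per unit time and without providing service, or
\item operational, at the same cost, once it has been on for a time $\tau$ without interruption.
\end{itemize}
Unmet demand costs $C_2>C_1$ per unit time. If $\alpha_u\in\{0,1\}$ is the control and $\zeta_u$ is the time since the plant was last off, the total cost is
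\begin{equation}\label{cost}
\int_0^T\big(C_1\alpha_u+C_2\1_F(X_u)\1_{\{\zeta_u<\tau\}}\big)\,du .
\end{equation}

In \cite{BTW}, a penalty per switch is added to \eqref{cost} to obtain regular controls. The values of the problems restricted to time grids are shown to converge, and the policy is explored numerically. This leaves the basic questions about \eqref{cost} open. Does an optimal control exist? When should a warm-up begin, and when should it be abandoned? Even existence is in doubt. For $\tau=0$ the optimal control is $\1_F(X)$, which chatters at the boundary of $F$, and for $\tau>0$ nothing in the model forbids an accumulation of short abandoned warm-ups.

Earlier work on delays does not answer these questions. Investment lags \cite{BarIlan}, delayed impulse control \cite{OS,BP,PS} and switching with random lags \cite{Perninge} have been studied with costly interventions or with an enforced waiting time between them. Either assumption excludes the accumulation just described. Our start rule resembles the critical fractile of inventory theory \cite{AHM}. Here, however, the event of success depends on the operator's own later decisions, and the start is a hitting time of a diffusion.

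A second body of work turns out to be relevant. The supercooled Stefan problem describes the freezing of an undercooled liquid and is known for its blow-ups \cite{DNS,Munoz}. Its weak solutions can be built from optimally stopped Brownian particles \cite{KK} and are in general not unique \cite{CKM}. The time integral of the temperature solves a weighted obstacle problem \cite{KK,Munoz}, a device that we also use. Herrero and Vel\'azquez \cite{HV} discovered an iterated-logarithm blow-up rate, together with algebraic rates, for particular one-dimensional solutions. In higher dimensions, \cite{EKM} gives a regularity theory in the interior of the set that freezes in finite positive time. The points that matter for us lie on the boundary of that set.

This paper has four results. First, for uniformly elliptic diffusions with time-dependent coefficients, we construct an optimal feedback control for \eqref{cost} and bound its expected number of starts (Theorem~\ref{thm:feedback}). The jump penalty is therefore unnecessary. Second, under the same assumptions and without discounting, each start after the initial time has conditional probability exactly $C_1/C_2$ of being completed and needed at completion (Theorem~\ref{thm:critical}). This holds whatever the dimension, the forecast, the volatility and the length of the warm-up. Third, for time-homogeneous discounted problems with constant volatility, the control problem is equivalent to a supercooled Stefan problem (Theorem~\ref{thm:stefan}). The ice is the abort region, and the liquid left at time $\tau$ is the start region. Fourth, if in addition the drift is affine, we determine the abort region at small ages in every dimension (Theorem~\ref{thm:lil}). For almost every $C_1$, and outside a polar set of starting points, it recedes at the rate of the law of the iterated logarithm. We obtain the exact constant in dimension one and wherever the start region has positive upper density.

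Section 2 fixes the setting. Sections 3 to 6 prove the four results in order, and the appendix contains a lemma on diffusion paths.

\section{Formulation of the Delayed Switching Problem}

Let $b(t,x)$ and $\sigma(t,x)$ be Borel on $[0,\infty)\times\R^d$, Lipschitz in $x$ and of linear growth, uniformly in $t$. We assume that $\sigma\sigma^\top$ is bounded and uniformly positive definite. Fix a Brownian motion $W$ with augmented filtration $(\mathcal F_u)$. For $y=(t,x)$, let
\[
Y_u=Y^y_u=(t+u,X_u),\qquad dX_u=b(Y_u)\,du+\sigma(Y_u)\,dW_u,\qquad X_0=x .
\]
Let $F\subset\R^d$ be a Borel set whose boundary has measure zero. Fix $0<C_1<C_2$, $\tau>0$, a horizon $T\in(0,\infty]$ and a discount rate $r\ge0$, with $r>0$ if $T=\infty$. We write
\[
\lambda=C_1,\qquad f(t,x)=C_2\1_F(x)\1_{\{t\le T\}},
\]
\[
P_ug(y)=e^{-ru}\E_yg(Y_u),\qquad \cR g=\int_0^\infty P_ug\,du,\qquad
\cA=\partial_t+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2)+b\cdot\nabla-r .
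\]
The operator $\cR$ is applied only to bounded functions that vanish for $t>T$.

A \emph{control} is an adapted, left-continuous process $\alpha:(0,\infty)\to\{0,1\}$ with finitely many jumps on bounded intervals. Given an initial age $z\ge0$, the clock is $\zeta_u=z+u$ if $\alpha=1$ on $(0,u]$, and otherwise $\zeta_u=u-\sup\{v\le u:\alpha_v=0\}$. A \emph{run} is a maximal interval on which $\alpha=1$. It begins with a \emph{start}, unless it was already in progress at time zero, and ends with a \emph{shutdown}. We maximize the saving relative to staying off:
\[
J(z,y;\alpha)=\E_y\int_0^\infty e^{-ru}\big(f(Y_u)\1_{\{\zeta_u\ge\tau\}}-\lambda\alpha_u\big)\,du,
\qquad G(z,y)=\sup_\alpha J(z,y;\alpha).
\]
For $r=0$ this is the same as minimizing the expectation of \eqref{cost}.

We use the following standard facts \cite{Aronson,Krylov,KrylovS}.
\begin{enumerate}
\item[(P1)] $Y^y$ is continuous in $y$ in probability, locally uniformly in time.
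\item[(P2)] $X_u$ has a positive density for $u>0$. For $b=0$ this density satisfies two-sided Gaussian bounds. By Girsanov's theorem, removing the drift changes the law of $X$ on $[0,\delta]$ by $o(1)$ in total variation as $\delta\to0$, locally uniformly in $y$.
\item[(P3)] $\cR g$ is continuous, belongs to $W^{1,2}_{q,\mathrm{loc}}$ for all $q<\infty$, and satisfies $\cA\cR g=-g$ a.e. It\^o's formula holds for functions of this regularity.
\end{enumerate}
In particular, $(u,y)\mapsto f(Y_u^y)$ is continuous in $L^1$ where $u>0$ and $t+u\ne T$. The same control can be used from every initial state, so $G$ is bounded and continuous, and the dynamic programming principle holds.

We also note a consequence of (P2). Let $h$ be bounded and continuous, vanish for $t\ge T$, and satisfy $|h-P_\delta h|\le C\delta$. Then
\begin{equation}\label{potential}
h=\cR g\quad\text{for every weak* limit point $g$ of }(h-P_\delta h)/\delta\text{ as }\delta\to0,
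\end{equation}
because $\cR(h-P_\delta h)/\delta=\delta^{-1}\int_0^\delta P_uh\,du\to h$.

\section{Construction of an Optimal Feedback Control}

\subsection{Charges and the value of the clock}

We reduce the problem to that of a single run, which is charged both for energy and for the starts it forgoes. A \emph{charge} is a bounded Borel function $m(y)\ge\lambda$ that equals $\lambda$ for $t>T$. Given a charge, define
\begin{equation}\label{stop}
\psi(z,y)=f(y)\1_{\{z\ge\tau\}}-m(y),\qquad
w(z,y)=\sup_\eta\E_y\int_0^\eta e^{-ru}\psi(z+u,Y_u)\,du ,
\end{equation}
where $\eta$ ranges over stopping times with $\eta\le T$.

\begin{lemma}\label{lem:slack}
The function $w$ is bounded and continuous. It is nondecreasing and $C_2$-Lipschitz in $z$, and constant in $z\ge\tau$. For every stopping time $\eta$,
\begin{equation}\label{mart}
w(z,y)=\E_y\Big[e^{-r\eta}w(z+\eta,Y_\eta)+\int_0^\eta e^{-ru}(\psi\1_{\{w>0\}})(z+u,Y_u)\,du\Big],
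\end{equation}
and $\psi\le0$ at almost every time that $(z+u,Y_u)$ spends in $\{w=0\}$. If $w(0,\cdot)=0$, then for every control
\begin{multline}\label{slack}
\cR(m-\lambda)(y)+w(z,y)-J(z,y;\alpha)
=\E_y\sum_{\text{\rm shutdowns }R}e^{-rR}w(\zeta_R,Y_R)\\
+\E_y\int_0^\infty e^{-ru}\Big((1-\alpha_u)(m-\lambda)(Y_u)+\alpha_u(|\psi|\1_{\{w=0\}})(\zeta_u,Y_u)\Big)du .
\end{multline}
\end{lemma}

\begin{proof}
With $g_0=\cR(m-\lambda)$, the expectation in \eqref{stop} equals
\begin{equation}\label{payoff}
\E_y\Big[\int_0^\eta e^{-ru}\big(f(Y_u)\1_{\{z+u\ge\tau\}}-\lambda\big)du+e^{-r\eta}g_0(Y_\eta)\Big]-g_0(y).
\end{equation}
This is continuous in $(z,y)$, uniformly in $\eta$, so $w$ is continuous. The properties in $z$ are immediate.

Fix the value of $t-z$ and regard $w$ and $\psi$ as functions of $y$. Dynamic programming gives $\int_0^\delta P_u\psi\,du\le w-P_\delta w\le\int_0^\delta P_u\psi^+du$. By \eqref{potential}, $w=\cR g$ with $g\ge\psi$. We have $g=\psi$ on the continuation region $\{w>0\}$. By (P3), $g=-\cA w=0$ a.e. on $\{w=0\}$. This proves \eqref{mart} and the sign of $\psi$.

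Now follow $e^{-ru}\big(g_0(Y_u)+w(\zeta_u,Y_u)\big)$ plus the accumulated saving. Its drift is $-e^{-ru}(m-\lambda)$ while the plant is off and $e^{-ru}\psi\1_{\{w=0\}}$ while it is on. It is continuous at starts and drops by $e^{-rR}w(\zeta_R,Y_R)$ at a shutdown. Stop at the $n$th switch or at time $n$, whichever comes first, and let $n\to\infty$. This gives \eqref{slack}.
\end{proof}

If $w(0,\cdot)=0$, define the \emph{abort age}
\[
\xi(y)=\sup\{z:w(z,y)=0\}\in[0,\tau)\cup\{\infty\}.
\]
Thus $w(z,y)=0$ exactly when $z\le\xi(y)$. We call $m$ \emph{consistent} if $w(0,\cdot)=0$ and $m=\lambda$ a.e. on $\{\xi>0\}$.

\begin{proposition}\label{prop:exist}
A consistent charge exists.
\end{proposition}

\begin{proof}
Let $G_0=G(0,\cdot)$. Waiting is allowed, so $P_\delta G_0\le G_0$. Replacing a control $\alpha$ by $\alpha\1_{(\delta,\infty)}$ loses service only during $[\tau,\tau+\delta]$, so $G_0\le P_\delta G_0+C_2\delta$. By \eqref{potential}, $G_0=\cR(m-\lambda)$ for a charge $m$. Dynamic programming at the first shutdown, together with \eqref{payoff}, gives $w=G-G_0$. Hence $w(0,\cdot)=0$.

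Take $\delta<\tau$ and an $\varepsilon$-optimal control from $(0,y)$. If $u\le\delta$ and $\xi(Y_u)>\delta$, then $w(\zeta_u,Y_u)=0$. The bracket in the integral in \eqref{slack} is then at least $m-\lambda$, whether the plant is on or off. Therefore
\[
\E_y\int_0^\delta e^{-ru}\big((m-\lambda)\1_{\{\xi>\delta\}}\big)(Y_u)\,du\le\varepsilon .
\]
Since $\varepsilon$, $y$ and $\delta$ are arbitrary, (P2) gives consistency.
\end{proof}

\subsection{The marginal value of the clock}

Let $m$ be any consistent charge. On $\{w=0,\,z>0\}$ the function $\psi$ takes the values $-\lambda$ and $C_2-\lambda$ a.e., and Lemma~\ref{lem:slack} excludes the second. By \eqref{mart}, the loss from using $\eta$ in \eqref{stop} is
\begin{equation}\label{loss}
\E_y\Big[e^{-r\eta}w(z+\eta,Y_\eta)+\lambda\int_0^\eta e^{-ru}\1_{\{z+u\le\xi(Y_u)\}}du\Big].
\end{equation}
Consequently
\[
\eta_z=\inf\Big\{u:\int_0^u\1_{\{z+v\le\xi(Y_v)\}}dv>0\Big\}
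\]
is optimal, and it is nondecreasing in $z$. For $0\le z<\tau$, put
\[
\theta(z,y)=e^{-r(\tau-z)}\E_y\big[f(Y_{\tau-z});\ \eta_z\ge\tau-z\big],\qquad
p=\theta(0,\cdot),\qquad K=\{p\ge\lambda\}.
\]
Note that $\theta(z,y)=0$ if $t+\tau-z\ge T$, because $\eta_z=0$ there.

\begin{lemma}\label{lem:theta}
\begin{enumerate}
\item[(a)] $w(z,y)=\int_0^z\theta(s,y)\,ds$ for $z\le\tau$.
\item[(b)] $\theta$ is upper semicontinuous. In particular, $K$ is closed.
\item[(c)] If $z\le z'$ and both $(z,y)$ and $(z',y)$ tend to the same point of $\{z<\tau\}$, then $\theta(z',y)\ge\theta(z,y)-o(1)$. In particular, $\theta$ is right-continuous in $z$ and vanishes on $\{z<\xi\}$.
\item[(d)] $p\le P_u\theta(u,\cdot)$ for $u<\tau$, and $\theta(u,Y_u)\to p(y)$ in $\Pp_y$-probability as $u\downarrow0$.
\item[(e)] $K\subset\{\xi=0\}$, and $m=\max(p,\lambda)$ a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Using $\eta_z$ at another age $z'\in[0,\tau]$, smaller or larger, gives
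\[
w(z',y)-w(z,y)\ge\E_y\Big[\1_{\{\eta_z\ge\tau-z\}}\int_z^{z'}e^{-r(\tau-s)}f(Y_{\tau-s})\,ds\Big].
\]
Hence the Lipschitz function $w(\cdot,y)$ has derivative $\theta$ almost everywhere.

(b) Let $(z_n,y_n)\to(z,y)$, and let $\eta^n$ be the corresponding optimal times. By the uniform continuity of \eqref{payoff}, the loss \eqref{loss} of $\eta^n$ at $(z,y)$ tends to zero. The integral in \eqref{loss} is strictly positive at every time after $\eta_z$. Thus $\Pp(\eta^n\ge\tau-z_n,\ \eta_z<\tau-z)\to0$, and the $L^1$ continuity of $f(Y)$ gives (b).

(c) The event $\{\eta_z\ge\tau-z\}$ increases with $z$, and $f(Y)$ is continuous in $L^1$. At limit points with $t+\tau-z\ge T$, the inequality follows from (b). The remaining statements follow from (a) and (b).

(d) The Markov property gives $p(y)=e^{-ru}\E_y[\theta(u,Y_u);\eta_0\ge u]$. Also $\limsup_{u\downarrow0}\theta(u,Y_u)\le p(y)$ by (b). Since $\theta$ is bounded, convergence in probability follows.

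(e) By (c), $p=0$ on $\{\xi>0\}$. At $z=0$, \eqref{mart} reads
\[
P_\delta w(\delta,\cdot)=\int_0^\delta P_u(m\1_{\{\xi<u\}})\,du .
\]
Divide by $\delta$, apply $\cR$, and let $\delta\downarrow0$. Since $w(\delta,\cdot)/\delta\to p$ boundedly, we obtain $\cR p=\cR(m\1_{\{\xi=0\}})$. Thus $p=m\ge\lambda$ a.e. on $\{\xi=0\}$, while $m=\lambda$ a.e. elsewhere.
\end{proof}

\subsection{Optimality of the feedback rule}

Define $\alpha^*$ as follows. When off, start at the first entrance of $Y$ into $K$. When on, shut down as soon as the path $(\zeta,Y)$ begins to spend positive time in the \emph{abort region} $\{z\le\xi(y)\}$.

\begin{theorem}\label{thm:feedback}
Under the assumptions of Section 2, the consistent charge is unique up to null sets, and $G=\cR(m-\lambda)+w$. The process $\alpha^*$ is a control and is optimal from every initial state. Its expected number of starts during $[0,u]$ is at most
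\[
\frac{C_2}{C_1}\Big(1+\frac u\tau\Big).
\]
\end{theorem}

\begin{proof}
Let $m$ be any consistent charge. From $y\in K$ we have $\Pp_y(\eta_0\ge\tau)\ge p(y)/C_2\ge C_1/C_2$. By Blumenthal's law, each run therefore has positive length almost surely. At a shutdown, $w(\zeta,Y)=0$ and $\zeta>0$, so $Y$ lies outside the closed set $K$. The next start thus comes strictly later.

Each start leads to a run of length at least $\tau$ with conditional probability at least $C_1/C_2$. At most $1+u/\tau$ such runs begin during $[0,u]$. This proves the bound, and shows that $\alpha^*$ is a control.

The right side of \eqref{slack} is nonnegative for every control. It vanishes for $\alpha^*$, by construction and by Lemma~\ref{lem:theta}(e). Hence $\alpha^*$ is optimal and $G=\cR(m-\lambda)+w$. In particular $m=\lambda-\cA G(0,\cdot)$ a.e., which gives uniqueness.
\end{proof}

Identity \eqref{slack} holds in any filtration for which $W$ is a Brownian motion, so $\alpha^*$ is also optimal in the weak formulation of \cite{BTW}. For finite $T$, no start occurs after time $T-\tau$. A penalty $c$ per switch therefore changes the value by at most $c\,(1+2C_2T/(C_1\tau))$.

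\section{The Critical-Probability Rule}

Postponing a start by $\varepsilon$ saves $C_1\varepsilon$ and costs $C_2\varepsilon$ if service is needed at completion. This explains the inequality $p\ge\lambda$ at a start. Equality is less evident. A hitting time cannot simply be moved earlier, and $p$ is discontinuous, since it vanishes almost everywhere outside $K$.

\begin{theorem}\label{thm:critical}
Under the assumptions of Section 2, almost surely every start $S>0$ of $\alpha^*$ satisfies $p(Y_S)=\lambda$. That is,
\[
\Pp\big(\text{the run lasts at least $\tau$ and }X_{S+\tau}\in F\ \big|\ \mathcal F_S\big)=e^{r\tau}\,\frac{C_1}{C_2}.
\]
If $T=\infty$ and the coefficients do not depend on time, then $p=\lambda$ at every point of $\partial K$.
\end{theorem}

For the ratio $C_2/C_1=100$ used in \cite{BTW} and $r=0$, one warm-up in a hundred is completed at a moment of demand. The others are abandoned or are completed while there is no demand.

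The proof combines two lemmas. The second is proved in the appendix. For one-dimensional Brownian motion, a sharp result of its type is due to Davis \cite{Davis}.

\begin{lemma}\label{lem:cone}
Let $y_0=(t_0,x_0)$ with $t_0>0$ and $p(y_0)>\lambda$, and let $R>0$. Then $(s,x)\in K$ whenever $t_0-s>0$ is sufficiently small and $|x-x_0|\le R\sqrt{t_0-s}$.
\end{lemma}

\begin{lemma}\label{lem:path}
There is a constant $R_0$ such that almost surely, for all $S>0$,
\[
\liminf_{u\uparrow S}\frac{|X_S-X_u|}{\sqrt{S-u}}\le R_0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Choose $\varepsilon>0$ with $q:=(1-3\varepsilon)p(y_0)>\lambda$. For $y=(s,x)$ as in the statement, put $\delta=(t_0-s)/(1-\varepsilon)$, so that $s+\delta=t_0+\varepsilon\delta$. Let
\[
\Gamma=\{x':\theta(\varepsilon\delta,(s+\delta,x'))\ge(1-\varepsilon)p(y_0)\}.
\]
By Lemma~\ref{lem:theta}(d) and the lower bound in (P2), the density of $\Gamma^c$ in $B(x_0,R'\sqrt\delta)$ tends to zero with $\delta$, for each fixed $R'$. Now start the process from $y$ and put
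\[
M_u=\Pp_y(X_\delta\notin\Gamma\mid\mathcal F_u),\qquad D_u=|X_u-x| .
\]
By the upper bound in (P2), $M_u\to0$ uniformly on $\{u\le\delta/2,\ D_u\le R'\sqrt\delta\}$.

We first construct a barrier. While $D_u\le1$, the drift $d_u$ of $D_u^4$ is at most $c_1D_u^2$, for a constant $c_1$. Let $c_2=c_1^2/4$, and fix $\kappa>0$ with $c_1\sqrt{\kappa q}+c_2\kappa\le(q-\lambda)/4$. With $k(u)=\min(2,\delta/u)$, define
\[
\Phi_u=q-\frac{\kappa D_u^4}{\delta u}-c_2\kappa\Big(1-\frac u\delta\Big)-q\,k(u)M_u,
\qquad \eta=\inf\{u:\Phi_u\le0\}\wedge\delta .
\]
Since $D_u^4/u\to0$ at zero, $\Phi$ is continuous on $[0,\delta]$. Up to time $\eta$ we have $D_u\le(q/\kappa)^{1/4}\sqrt\delta$. For small $\delta$ we therefore have $2qM_u\le(q-\lambda)/4$ for $u\le\eta\wedge\delta/2$. In particular $\Phi_0>0$ and $\eta>0$. Before $\eta$, the drift $\varphi$ of $\Phi$ satisfies
\begin{align}
\varphi_u&\ge\frac\kappa\delta\Big(\frac{D_u^4}{u^2}-\frac{c_1D_u^2}{u}+c_2\Big)-qk'(u)M_u\ge0,\label{drift1}\\
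\Phi_u+u\varphi_u&=q-\frac{\kappa d_u}{\delta}-c_2\kappa\Big(1-\frac{2u}\delta\Big)-2qM_u\1_{\{u<\delta/2\}}\ge\frac{q+\lambda}2 .\label{drift2}
\end{align}

Let $\alpha^*$ be the optimal control from $(0,y)$, and put
\[
L_u=u-\zeta_u,\qquad O=\E_y\int_0^\eta(1-\alpha^*_u)\,du .
\]
The process $L$ equals $u$ while the plant is off, is constant during runs, and jumps upward at shutdowns. By \eqref{drift1} and \eqref{drift2}, the drift of $L\Phi$ is at least $(1-\alpha^*)(q+\lambda)/2$. Its jumps before $\eta$ are nonnegative, and it is bounded up to $\eta$. Moreover $\Phi_\eta\le q\1_{\{\eta=\delta,\,X_\delta\in\Gamma\}}$. Hence
\begin{equation}\label{barrier}
\tfrac12(q+\lambda)\,O\le q\,\E_y[L_\delta;\ \eta=\delta,\ X_\delta\in\Gamma].
\end{equation}

Now consider the control that is on throughout $(0,\eta]$. Afterwards it follows $\alpha^*$ if $\eta<\delta$, and continues optimally from age $\delta$ if $\eta=\delta$. It cannot be better than $\alpha^*$, so
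\begin{equation}\label{compare}
e^{-r\delta}\,\E_y\big[w(\delta,Y_\delta)-w(\delta-L_\delta,Y_\delta);\ \eta=\delta\big]\le\lambda O .
\end{equation}
On $\{\eta=\delta,\,X_\delta\in\Gamma\}$, Lemma~\ref{lem:theta}(c) gives $\theta(z,Y_\delta)\ge(1-\varepsilon)p(y_0)-o(1)$ for $z\in[\varepsilon\delta,\delta]$. The interval $[\delta-L_\delta,\delta]$ meets $[\varepsilon\delta,\delta]$ in length at least $(1-\varepsilon)L_\delta$. By Lemma~\ref{lem:theta}(a), for small $\delta$ the left side of \eqref{compare} is at least the right side of \eqref{barrier}. Since $q>\lambda$, it follows that $O=0$. Thus $\alpha^*$ starts at once, which means that $y\in K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
A start $S>0$ is preceded by an interval on which $Y\notin K$. If $p(Y_S)>\lambda$, Lemmas~\ref{lem:cone} and~\ref{lem:path} give times $u\uparrow S$ with $Y_u\in K$, a contradiction. The formula follows from the strong Markov property.

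In the time-homogeneous case $K$ does not depend on $t$. Lemma~\ref{lem:cone} then shows that $\{p>\lambda\}$ lies in the interior of $K$.
\end{proof}

\section{Equivalence with the Supercooled Stefan Problem}

In this section $T=\infty$, $b=b(x)$, and $\sigma$ is constant. All functions are then independent of $t$, and $\cA$ is elliptic. Consider the problem of finding Borel functions $\tilde\xi:\R^d\to[0,\tau)\cup\{\infty\}$ and $\tilde\theta:(0,\tau)\times\R^d\to[0,\infty)$, with $\tilde\theta$ bounded, such that
\begin{equation}\label{stefan}
\begin{cases}
\partial_z\big(\tilde\theta+\lambda\1_{\{\tilde\xi>z\}}\big)+\cA\tilde\theta=0&\text{in distributions on }(0,\tau)\times\R^d,\\
\tilde\theta=0&\text{a.e. on }\{z<\tilde\xi\},\\
\tilde\theta(\tau-,\cdot)=f&\text{a.e. on }\R^d,\\
\tilde\theta(0+,\cdot)\ge\lambda&\text{a.e. on }\{\tilde\xi=0\}.
\end{cases}
\end{equation}
The traces exist in the weak* sense by the first equation.

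In the time variable $\tau-z$, which is the remaining warm-up, the first three lines are the weak form of the one-phase supercooled Stefan problem. Here $\tilde\theta$ is the undercooling, $\lambda$ is the latent heat, and $\{\tilde\xi>z\}$ is the growing ice. The initial ice $\{\tilde\xi=\infty\}$ is one of the unknowns. In exchange, the last line requires that the liquid remaining at time $\tau$ be undercooled by at least the latent heat.

\begin{theorem}\label{thm:stefan}
Under the assumptions of this section, \eqref{stefan} has exactly one solution up to null sets. It is the pair $(\theta,\xi)$ of Section 3. In particular, the ice at time $\tau-z$ is the abort region at age $z$, and the liquid left at time $\tau$ is the start region $K$, up to null sets.
\end{theorem}

\begin{proof}
By \eqref{mart} and consistency,
\begin{equation}\label{pde}
(\partial_z+\cA)w=m-\lambda\1_{\{\xi>z\}}-f\1_{\{z\ge\tau\}}\qquad\text{a.e. on }(0,\infty)\times\R^d .
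\end{equation}
For $z<\tau$, the function $H=\theta+\lambda\1_{\{\xi>z\}}$ therefore equals $m-\cA w$. Differentiating in $z$ gives the first line of \eqref{stefan}, and Lemma~\ref{lem:theta}(c) gives the second. Since $w$ is continuous, $H(0+)=m$ and
\[
H(\tau-)=m-\cA w(\tau,\cdot)=f+\lambda\1_{\{\xi=\infty\}} .
\]
These are the two boundary conditions.

Conversely, let $(\tilde\theta,\tilde\xi)$ be a solution, and put
\[
\tilde m=\tilde\theta(0+,\cdot)+\lambda\1_{\{\tilde\xi>0\}},\qquad \tilde w(z,\cdot)=\int_0^{z\wedge\tau}\tilde\theta(s,\cdot)\,ds .
\]
Then $\tilde m$ is a charge, and it equals $\lambda$ a.e. on $\{\tilde\xi>0\}$. Integrating \eqref{stefan} in $z$ shows that $(\tilde w,\tilde m,\tilde\xi)$ satisfies \eqref{pde}. Hence $\tilde w$ has a continuous version in $W^{1,2}_{q,\mathrm{loc}}$. It is bounded and nonnegative, and it vanishes at $z=0$ and a.e. on $\{z<\tilde\xi\}$. By It\^o's formula, $\tilde w$ is the value \eqref{stop} for the charge $\tilde m$, with the first zero of $\tilde w$ as an optimal time.

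Almost everywhere on $\{\tilde w=0,\,z<\tau\}$ the left side of \eqref{pde} vanishes, which forces $z<\tilde\xi$. Thus $\tilde\xi$ is a.e. the abort age of $\tilde m$, and $\tilde m$ is consistent. Theorem~\ref{thm:feedback} gives $\tilde m=m$, and so $\tilde\theta=\theta$ and $\tilde\xi=\xi$ a.e.
\end{proof}

\section{The Abort Region at Small Ages}

We now assume that $T=\infty$, $\sigma=I$, and $b=b(x)$ is affine. After a linear change of coordinates, this includes the Ornstein--Uhlenbeck dynamics of \cite{BTW} with a constant forecast. Call $x_0\in\partial K$ \emph{flat} if $\xi(x)=O(|x-x_0|^{5/2})$ as $x\to x_0$.

\begin{theorem}\label{thm:lil}
Under the assumptions of this section, the following hold.
\begin{enumerate}
\item[(i)] If $x_0\in\partial K$ is not flat, then as $z\downarrow0$
\[
\operatorname{dist}(x_0,\{\xi\ge z\})\asymp\sqrt{z\log\log(1/z)} .
\]
\item[(ii)] If in addition $d=1$, or $K$ has positive upper Lebesgue density at $x_0$, then
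\[
\operatorname{dist}(x_0,\{\xi\ge z\})\sim\sqrt{2z\log\log(1/z)} .
\]
In the case of positive upper density there are unit vectors $e_\rho$ such that, uniformly for $|x-x_0|\le\rho$ as $\rho\downarrow0$,
\[
\xi(x)=\frac{(e_\rho\cdot(x-x_0))_+^2+o(\rho^2)}{2\log\log(1/\rho)} .
\]
\item[(iii)] Fix all other data. For almost every $C_1\in(0,C_2)$, the set of flat points is empty if $d=1$ and has $\sigma$-finite $\mathcal H^{d-2}$ measure if $d\ge2$. For such $C_1$, almost surely no start after time zero takes place at a flat point.
\end{enumerate}
\end{theorem}

Thus, in the situation of (ii), a fresh warm-up tolerates to leading order exactly the adverse fluctuation that Brownian motion makes infinitely often. The rate is that of \cite{HV}. We show that at each small scale $\xi$ approximately solves the elliptic obstacle problem with a slowly varying source, in the spirit of \cite{Blank}, and then derive a differential equation for that source.

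Fix $x_0\in\partial K$. Translate $x_0$ to the origin and divide the costs by $\lambda$, so that $\lambda=1$. By Theorem~\ref{thm:critical}, $p(0)=1$. Write $w_z=w(z,\cdot)$, $\theta_z=\theta(z,\cdot)$, $\chi_z=\1_{\{\xi>z\}}$ and $H_z=\theta_z+\chi_z$. Below, $R$ is an arbitrary fixed number on which constants may depend, and $\delta=\rho^2$ whenever both appear.

For bounded $x$ and small $t$, the kernel $k_t(x,\cdot)$ of $P_t$ is Gaussian, with mass $e^{-rt}$, mean $x+O(t)$ and covariance $t(I+O(t))$. Differentiation gives
\begin{gather}
|\nabla_x^jk_t(x,x')|\le C_jt^{-(d+j)/2}e^{-|x-x'|^2/(3t)},\label{kernel1}\\
t\,\partial_tk_t(0,x')=t^{-d/2}e^{-(1+o(1))|x'|^2/(2t)}\quad\text{as }t\to0\text{ and }|x'|^2/t\to\infty .\label{kernel2}
\end{gather}

\subsection{Exact identities}

For $0\le z<\delta<\tau$, define
\[
Z_{z,\delta}=\int_z^\delta P_{s-z}\chi_s\,ds,\qquad Z_\delta=Z_{0,\delta},\qquad A_\delta=P_\delta H_\delta-1 .
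\]
The function $Z_\delta$ will serve as a regular substitute for $\xi$. By \eqref{mart},
\[
w_z=P_{\delta-z}w_\delta-\int_0^{\delta-z}P_um\,du+Z_{z,\delta}.
\]
By \eqref{pde} and right continuity in $z$, we have $\cA w_\delta=m-H_\delta$ for every $\delta$. Hence $\partial_uP_uw_\delta=P_u(m-H_\delta)$. Subtracting the case $z=0$ from the last display, and applying $\cA$ to the case $z=0$, we obtain
\begin{gather}
w_z=\int_{\delta-z}^\delta P_uH_\delta\,du-Z_\delta+Z_{z,\delta},\label{id1}\\
\cA Z_\delta=A_\delta-(m-1),\qquad A_\delta-A_{\delta'}=\int_{\delta'}^\delta\cA P_s\chi_s\,ds .\label{id2}
\end{gather}
The last identity follows by subtracting two instances of the preceding one. Lemma~\ref{lem:theta}(d) and (e) give
\begin{equation}\label{id3}
p\le1+A_\delta,\qquad\text{and hence}\qquad\min(A_\delta,0)\le\cA Z_\delta\le A_\delta .
\end{equation}
We will compare the two quantities
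\[
A(\rho)=A_{\rho^2}(0)\ge0,\qquad a(\rho)=\rho^{-2}\sup_{|x|\le\rho}\xi(x).
\]

By Lemma~\ref{lem:theta}(d), $\theta_s(\sqrt s\,\cdot)\to1$ locally in measure as $s\downarrow0$. Since $\theta_s\chi_s=0$, also $\chi_s(\sqrt s\,\cdot)\to0$ locally in measure. It follows that $A(\rho)\to0$, that $Z_\delta=o(\delta)$ on $B_{R\rho}$, and from \eqref{id1} that
\begin{equation}\label{expand}
w_z=(1+o(1))z-Z_\delta+Z_{z,\delta}\qquad\text{uniformly on $B_{R\rho}$, for }0\le z\le\delta/2 .
\end{equation}
Taking $z=\min(\xi(x),\delta/2)$, for which $w_z(x)=0$, gives
\begin{equation}\label{xiZ}
a(\rho)\to0,\qquad \xi\le(1+o(1))Z_\delta\quad\text{on }B_{R\rho}.
\end{equation}

\subsection{Estimates at a single scale}

Fix a small $\rho_0<\sqrt\tau$ with $a\le1$ on $(0,\rho_0]$, and define
\[
N=N(\rho)=\sqrt\rho\,\max\Big\{1,\ \sup_{\rho\le\rho'\le\rho_0}a(\rho')/\sqrt{\rho'}\Big\}.
\]
Then $N\to0$, $N\ge\max(a,\sqrt\rho)$, and $N(\rho)/\sqrt\rho$ is nonincreasing. Moreover,
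\begin{gather}
\xi(x)\le N\delta\max(1,|x|/\rho)^{5/2}\qquad(|x|\le\rho_0),\label{growth}\\
\sqrt{\rho'/\rho}\,N(\rho)\le N(\rho')\le\max\{\sqrt{\rho'/\rho}\,N(\rho),\,4a(\rho)\}\qquad(\rho/2\le\rho'\le\rho).\label{recursion}
\end{gather}

\begin{lemma}\label{lem:scale}
Fix $\varepsilon>0$. Uniformly for $x\in B_{R\rho}$ as $\rho\to0$:
\begin{enumerate}
\item[(a)] $|\nabla^jP_\delta\chi_\delta(x)|\le C\rho^{-j}N^6$ for $0\le j\le4$, and this holds for all $\rho\le\rho_0$;
\item[(b)] $A_\delta(x)=A(\rho)+o(N)$, and $|A(\rho')-A(\rho)|\le CN^2$ for $\rho/2\le\rho'\le\rho$;
\item[(c)] $Z_{z,\delta}(x)\le\big(\sup_{B_{\varepsilon\rho}(x)}\xi-z\big)^++o(N\delta)$ for $0\le z\le\delta/2$;
\item[(d)] $Z_\delta(x)=o(N\delta)$ if $x\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For small $\rho$, \eqref{growth} shows that $\chi_\delta$ vanishes on the ball of radius $\min(\rho_0,\rho N^{-2/5})$. Apply \eqref{kernel1} and $N\ge\sqrt\rho$. For $\rho$ bounded away from zero, \eqref{kernel1} suffices.

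(b) The second assertion follows from (a), \eqref{id2} and \eqref{recursion}. For the first, write $A_\delta=A_{\rho_0^2}-\int_\delta^{\rho_0^2}\cA P_s\chi_s\,ds$ and estimate the gradient by (a). Using $N(\rho\sqrt u)\le u^{1/4}N(\rho)$ for $u\ge1$, we get
\[
|A_\delta(x)-A_\delta(0)|\le C\rho+CN(\rho)\int_1^{\rho_0^2/\delta}u^{-5/4}N(\rho\sqrt u)\,du .
\]
The integral tends to zero by dominated convergence.

(c) We have $Z_{z,\delta}(x)\le\int_0^\delta\Pp_x(z+u<\xi(X_u))\,du$. The part where $X_u\in B_{\varepsilon\rho}(x)$ contributes at most the first term. Otherwise, either $|X_u|>\rho_0$, or $D=|X_u-x|/\rho$ satisfies $D\ge\varepsilon$ and $u\le CN\delta D^{5/2}$. In the second case $D^2\delta/u\ge cN^{-2/5}$, as one sees by separating $u\le\sqrt N\delta$ from $u>\sqrt N\delta$. By the Gaussian tail bound, both cases have probability $O(N^2)$.

(d) Take $z=\sup_{B_{(R+1)\rho}}\xi=O(N\delta)$ in \eqref{expand}. By (c), $Z_{z,\delta}(x)=o(N\delta)$. By Lemma~\ref{lem:theta}(a) and (c), $w_z(x)\ge(1-o(1))z$. The assertion follows.
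\end{proof}

\begin{lemma}\label{lem:blowup}
Let $\rho\to0$ along a sequence on which $A/N\to\kappa\in[0,\infty]$. Put
\[
V_\rho=\frac{Z_\delta(\rho\,\cdot)}{N\delta},\qquad\xi_\rho=\frac{\xi(\rho\,\cdot)}{N\delta}.
\]
If $\kappa=\infty$, then $\xi_\rho\to0$ locally uniformly. If $\kappa<\infty$, then along a subsequence $V_\rho\to v$ in $C^1_{\mathrm{loc}}$ and $\xi_\rho\to v$ locally uniformly, where
\[
\tfrac12\Delta v=\kappa\1_{\{v>0\}},\qquad0\le v(x)\le C_d\kappa|x|^2\qquad\text{in }\R^d ,
\]
and $C_d$ depends only on the dimension.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scale}(c), $V_\rho$ is locally bounded. The rescaled operator $\cA_\rho$ has coefficients converging locally uniformly to those of $\frac12\Delta$.

Suppose $\kappa=\infty$. By \eqref{id2}, \eqref{id3} and Lemma~\ref{lem:scale}(b), we have locally $\cA_\rho V_\rho\ge0$, and $\cA_\rho V_\rho\to\infty$ uniformly outside $K/\rho$. Testing against a cutoff shows that the complement of $K/\rho$ has locally vanishing measure. By Lemma~\ref{lem:scale}(d), $V_\rho\to0$ in $L^1_{\mathrm{loc}}$. The local maximum principle for subsolutions makes this convergence locally uniform, and \eqref{xiZ} gives the claim.

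Suppose $\kappa<\infty$. Then locally $|\cA_\rho V_\rho|\le\kappa+o(1)$. A subsequence converges in $C^1_{\mathrm{loc}}$ to some $v\ge0$ in $W^{2,q}_{\mathrm{loc}}$, and $v(0)=0$ by Lemma~\ref{lem:scale}(d). By \eqref{xiZ}, $\xi_\rho\le v+o(1)$. Insert this in Lemma~\ref{lem:scale}(c), let $\varepsilon\downarrow0$, and use \eqref{expand}. Locally uniformly in $(s,x)$,
\begin{equation}\label{wsmall}
\frac{w(sN\delta,\rho x)}{N\delta}\le s-v(x)+(v(x)-s)^++o(1)=(s-v(x))^++o(1).
\end{equation}

Fix $h>0$. Take $x$ in a compact set with $v(x)>h$, and put $z=(v(x)-h)N\delta$. We claim that $w(z,\rho x)=0$ for small $\rho$. Start $X$ at $\rho x$ and consider
\[
w(z+u,X_u)-\frac{u+|X_u-\rho x|^2}{d+2}.
\]
Stop it when $w$ vanishes, or when $u$ or $|X_u-\rho x|^2$ reaches $hN\delta$. Until then the drift of $w$ is at least $m\ge1$, so the process is a submartingale. Its terminal value is nonpositive, because $w=o(N\delta)$ throughout by \eqref{wsmall}. This proves the claim. Hence $\xi_\rho\ge v-h$, and so $\xi_\rho\to v$ locally uniformly.

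On compact subsets of $\{v>0\}$ we eventually have $\xi_\rho>0$, and thus $m(\rho\,\cdot)=1$ a.e. There \eqref{id2} gives $\frac12\Delta v=\kappa$. On $\{v=0\}$ the Laplacian vanishes a.e. The quadratic bound follows from $v(0)=0$ and Harnack's inequality with bounded right side.
\end{proof}

\subsection{Iteration over scales}

\begin{lemma}\label{lem:comparable}
If the origin is not flat, then $a\asymp A\asymp N$ as $\rho\to0$.
\end{lemma}

\begin{proof}
Use the subscript $k$ for values at $\rho=2^{-k}$, with $k$ large. Arguing by contradiction with Lemma~\ref{lem:blowup}, we find $M\ge1$ such that
\[
A_k\ge MN_k\ \Longrightarrow\ a_k\le N_k/8,\qquad\text{and in all cases}\qquad a_k\le C_dA_k+o(N_k).
\]

Suppose that $A_k\ge MN_k$ for some large $k$. Then \eqref{recursion} gives $N_{k+1}=2^{-1/2}N_k$, and Lemma~\ref{lem:scale}(b) gives $A_{k+1}\ge A_k-CN_k^2\ge MN_{k+1}$. The same then holds at all later indices, and $\lim_jA_j\ge MN_k-2CN_k^2>0$. This contradicts $A\to0$. Hence $A_k<MN_k$ for all large $k$.

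Let $M'=8C_d$. If $N_k>M'A_k$ for all large $k$, then \eqref{recursion} gives $N_{k+1}=2^{-1/2}N_k$ eventually, and the origin is flat. So $N_k\le M'A_k$ for some arbitrarily large $k$. This inequality propagates, since it implies $A_{k+1}=(1+o(1))A_k$ and
\[
N_{k+1}\le\max\{2^{-1/2}M',\,4C_d+o(1)\}A_k\le M'A_{k+1}.
\]
Thus $N\asymp A$ and $A_{k+1}/A_k\to1$.

Consequently there is a fixed $j$ with $N_{k+j}>2^{-j/2}N_k$ for all large $k$. The supremum defining $N_{k+j}$ must then be approached at scales in $[2^{-k-j},2^{-k}]$. This gives $a_k\ge4^{-j}N_{k+j}\ge cA_k$. Together with $a\le N$, the lemma follows for dyadic scales. It extends to all scales by \eqref{recursion}, Lemma~\ref{lem:scale}(b) and the monotonicity of $\rho^2a(\rho)$.
\end{proof}

Assume that the origin is not flat. Lemmas~\ref{lem:scale}(b) and~\ref{lem:comparable} give
\begin{equation}\label{slow}
|1/A(\rho')-1/A(\rho)|\le C\qquad(\rho/2\le\rho'\le\rho).
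\end{equation}
Call a locally uniform subsequential limit $v$ of $\xi(\rho\,\cdot)/(\delta A(\rho))$ a \emph{profile}. Every sequence $\rho\to0$ has a subsequence converging to a profile. Each profile solves $\frac12\Delta v=\1_{\{v>0\}}$ and satisfies $\sup_{B_s}v\asymp s^2$ for all $s>0$. By \eqref{slow}, replacing $\rho$ by $s\rho$ replaces $v$ by $s^{-2}v(s\,\cdot)$.

We recall the theory of such solutions \cite{Caffarelli,Weiss}; see also \cite[Chapter 3]{PSU}. The Weiss energy
\[
\mathcal W(v,s)=s^{-d-2}\int_{B_s}(|\nabla v|^2+4v)-2s^{-d-3}\int_{\partial B_s}v^2
\]
is nondecreasing in $s$, and it is constant only if $v$ is homogeneous of degree two. The nonzero homogeneous solutions are $(e\cdot x)_+^2$ with $|e|=1$, and $x\cdot Qx$ with $Q\ge0$ and $\operatorname{tr}Q=1$. Their energies are $\beta/2$ and $\beta$ respectively, for a dimensional constant $\beta>0$. The limits of $\mathcal W(v,s)$ at $0$ and at $\infty$ belong to $\{\beta/2,\beta\}$.

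\begin{lemma}\label{lem:profiles}
Either all profiles have the form $(e\cdot x)_+^2$, or all are quadratic forms. The first case occurs if $K$ has positive upper density at the origin.
\end{lemma}

\begin{proof}
For $\rho=2^{-k}$, let $\omega_k$ be the Weiss energy at radius one of $Z_\delta(\rho\,\cdot)/(\delta A(\rho))$. By $C^1$ convergence, all limit points of $\omega_k$ lie in $[\beta/2,\beta]$.

Suppose that $\liminf\omega_k<c<c'<\limsup\omega_k$. Choose $k_n\to\infty$ and $l_n>k_n$ such that $\omega_{k_n}<c$, $\omega_{l_n}>c'$, and $\omega_j\ge c$ for $k_n<j\le l_n$. A profile $v$ along $k_n$ has $\mathcal W(v,1)\le c$. By monotonicity, $l_n-k_n\to\infty$ along this subsequence. Hence $\mathcal W(v,2^{-j})\ge c$ for every $j\ge1$, and so $\mathcal W(v,0+)=c$. This is impossible, because $\beta/2<c<\beta$.

Thus $\omega_k$ converges. All profiles therefore have the same constant energy, which proves the alternative. If $K$ has positive upper density, some profile vanishes on a set of positive measure and cannot be a quadratic form.
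\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lil}(i) and (ii)]
For small $s$, write $\hat A=A_s(0)$ and $\hat\rho=(s/\hat A)^{1/2}$. Since $\hat A\ge cs^{1/4}$, we have $\hat\rho\to0$. There are $O(\log(1/\hat A))$ dyadic scales between $\sqrt s$ and $\hat\rho$, so \eqref{slow} gives $A(\hat\rho)\sim\hat A$. Therefore
\[
\xi(\hat\rho\,\cdot)/s-v_s\to0\quad\text{locally uniformly},
\]
for suitable profiles $v_s$. Let $\mu=\max_{|x|=1}v_s\in[1/d,1]$. Under the hypotheses of (ii), $\mu=1$.

Fix $\varepsilon>0$. For small $s$, the set $\{\xi>s\}$ avoids the ball of radius $(1-\varepsilon)\hat\rho/\sqrt\mu$. It contains a ball of radius $c_\varepsilon\hat\rho$ lying within distance $(1+\varepsilon)\hat\rho/\sqrt\mu$ of the origin. By \eqref{id2} and \eqref{kernel2}, for almost every $s$,
\[
s\frac{d\hat A}{ds}=\int_{\{\xi>s\}}s\,\partial_sk_s(0,x')\,dx'=\exp\Big(-\frac{1+o(1)}{2\mu\hat A}\Big).
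\]
Put $\ell=\log(1/s)$ and $g=1/\hat A$. Then $g\to\infty$ and
\[
\frac{dg}{d\ell}=\exp\Big(-\frac{(1+o(1))g}{2\mu}\Big).
\]
Eventually $e^{-dg}\le g'\le e^{-g/3}$, and integration gives $g\asymp\log\ell$. If $\mu=1$, then eventually $e^{-(1+\varepsilon)g/2}\le g'\le e^{-(1-\varepsilon)g/2}$ for each $\varepsilon>0$, and so $g\sim2\log\ell$.

The distance from the origin to $\{\xi\ge s\}$ is asymptotic to $\hat\rho/\sqrt\mu=\sqrt{sg/\mu}$. This proves both distance formulas. The expansion of $\xi$ follows from Lemma~\ref{lem:profiles} and $A(\rho)\sim1/(2\log\log(1/\rho))$.
\end{proof}

\subsection{Flat points}

\begin{lemma}\label{lem:flat}
If the origin is flat, then $p(x)\le1+C|x|^2$ for all $x$.
\end{lemma}

\begin{proof}
Here $N=O(\sqrt\rho)$. By Lemma~\ref{lem:scale}(a), $Z_\delta(0)=O(\delta^{5/2})$ and
\[
|\nabla^j\cA P_s\chi_s|\le Cs^{(1-j)/2}\quad\text{on }B_{2\sqrt s},\qquad j=0,1,2 .
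\]
These bounds are integrable in $s$. By \eqref{id2} and $A(0+)=0$, there is a vector $n$ such that $A_\delta(x)=n\cdot x+O(\delta)$ on $B_{2\rho}$.

The functions $V=Z_\delta(\rho\,\cdot)/\rho^3$ are nonnegative and satisfy $V(0)\to0$. By \eqref{id3}, $|\cA_\rho V|\le C$ and $\cA_\rho V\le n\cdot x+O(\rho)$ in $B_2$. By Harnack's inequality and elliptic estimates, a subsequence converges in $C^1(B_1)$ to some $v\ge0$ with $v(0)=0$ and $\frac12\Delta v\le n\cdot x$.

If $n\ne0$, then $v$ is strictly superharmonic, hence positive, in the half ball $\{n\cdot x<0\}$. Hopf's lemma gives $\nabla v(0)\ne0$, which is impossible at a minimum. So $n=0$, and \eqref{id3} gives $p(x)\le1+A_{|x|^2}(x)\le1+C|x|^2$ near the origin. The bound extends to all $x$ because $p$ is bounded.
\end{proof}

We now drop the normalization and display the dependence on $\lambda$. The proof of (iii) combines a lattice argument \cite{Topkis} with a covering argument for monotone families, as in \cite{FRS}.

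\begin{proof}[Proof of Theorem~\ref{thm:lil}(iii)]
Let $\lambda<\lambda'$, and let $\alpha$ and $\alpha'$ be the corresponding optimal feedback controls from $(0,x)$. The plant is operational under $\alpha\wedge\alpha'$ when it is operational under both controls. It is operational under $\alpha\vee\alpha'$ whenever it is under either one. Hence
\[
J_\lambda(\alpha\vee\alpha')+J_{\lambda'}(\alpha\wedge\alpha')\ge J_\lambda(\alpha)+J_{\lambda'}(\alpha')+(\lambda'-\lambda)\,\E\int_0^\infty e^{-ru}(\alpha'_u-\alpha_u)^+du .
\]
Optimality forces $\alpha'\le\alpha$. If $x\in K_{\lambda'}$, both controls therefore start at once, and the first run of $\alpha$ lasts at least as long as that of $\alpha'$. Thus
\begin{equation}\label{monotone}
p_\lambda\ge p_{\lambda'}\ge\lambda'\qquad\text{on }K_{\lambda'} .
\end{equation}

For $j\in\mathbb N$, let $E^j_\lambda$ be the set of $x\in\partial K_\lambda\cap B_j$ such that $p_\lambda(x')\le\lambda+j|x'-x|^2$ for all $x'$. By Lemma~\ref{lem:flat}, every flat point lies in some $E^j_\lambda$. If $x\in E^j_\lambda$ and $x'\in E^j_{\lambda'}$, then \eqref{monotone} gives $|\lambda-\lambda'|\le j|x-x'|^2$.

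Cover $B_j$ by $O(\varepsilon^{-d})$ cubes of side $\varepsilon$. For each cube, the values of $\lambda$ for which it meets $E^j_\lambda$ lie in an interval of length $jd\varepsilon^2$. Let $n_\varepsilon(\lambda)$ be the number of these intervals that contain $\lambda$. Then $\int n_\varepsilon\,d\lambda\le C\varepsilon^{2-d}$. By Fatou's lemma along $\varepsilon=2^{-k}$,
\[
\liminf\varepsilon^{d-2}n_\varepsilon(\lambda)<\infty\qquad\text{for almost every }\lambda .
\]
For such $\lambda$, the set $E^j_\lambda$ is empty if $d=1$ and has finite $\mathcal H^{d-2}$ measure if $d\ge2$. Sets of finite $\mathcal H^{d-2}$ measure are polar for Brownian motion, and by Girsanov's theorem also for $X$.
\end{proof}

Suppose that $K\ne\R^d$ has positive measure. Then its essential boundary has positive $\mathcal H^{d-1}$ measure, and $K$ has positive upper density at each of its points. For almost every $C_1$, part (ii) thus applies at $\mathcal H^{d-1}$-almost every point of that boundary.

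\section{Conclusion}

For uniformly elliptic diffusions, the warm-up delay by itself makes the optimal control switch finitely often. The start decision reduces to comparing one probability with the cost ratio, and the two are equal at every start after the initial time. In the time-homogeneous discounted case with constant volatility, the whole policy is encoded in one solution of the supercooled Stefan problem.

Theorems~\ref{thm:stefan} and~\ref{thm:lil} do not cover time-dependent forecasts. In dimensions $d\ge2$, at non-flat points where the start region has density zero, we obtain the order of the abort distance but not its constant. We have not shown that such points are avoided.

\appendix

\section{Proof of Lemma~\ref{lem:path}}

The drift part of $X$ is locally Lipschitz in time, so it suffices to treat the martingale part $M$. Let $\sigma\sigma^\top\le\Lambda I$. For integers $k_0,n\ge1$ and $t\ge4^{-k_0}$, put
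\[
U=\big(2^k(M_t-M_{t-4^{-k}})\big)_{k_0\le k<k_0+n}\in\R^{nd}.
\]
For $a\in\R^{nd}$ we can write $a\cdot U=\int h\cdot dM$ with a deterministic $h$ satisfying
\[
\int|h|^2=\sum_{k,l}2^{-|k-l|}a_k\cdot a_l\le3|a|^2 .
\]
Hence $\E e^{a\cdot U}\le e^{3\Lambda|a|^2/2}$. Integrating in $a$ against the centered Gaussian law with covariance $I/(6\Lambda)$ gives $\E e^{|U|^2/(12\Lambda)}\le2^{nd/2}$. For $R_0$ large enough, depending only on $d$ and $\Lambda$,
\[
\Pp(|U|^2\ge nR_0^2/4)\le32^{-n}.
\]
By the Borel--Cantelli lemma, the following holds almost surely. For every $k_0$ and every bounded interval, and for all large $n$, we have $|U|^2<nR_0^2/4$ at all $t\in16^{-n}\mathbb N$ in that interval with $t\ge4^{-k_0}$.

Suppose that some $S>0$ violates the lemma. Choose $k_0$ with $2\cdot4^{-k_0}<S$ such that
\[
|M_S-M_u|>R_0\sqrt{S-u}\qquad\text{for }0<S-u\le2\cdot4^{-k_0}.
\]
Let $t$ be $S$ rounded down to $16^{-n}\mathbb N$. The paths of $M$ are locally H\"older continuous of order $1/3$, so $|M_S-M_t|=o(2^{-n})$. For large $n$, each of the $n$ blocks of $U$ therefore has norm at least $R_0/2$. This is a contradiction. \qed

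\end{document}
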